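# Implementing private mechanisms with bounded time and memory

Claude

*Autonomous unpublished manuscript*

### A general constant-time method, and where every method fails

## Abstract

Pure differential privacy constrains every outcome of a mechanism, however unlikely. An online mechanism such as sparse vector can owe its privacy to events that are far too rare to sample in the time available for one query. Existing implementations either repair one mechanism at a time or pay a per-query cost that is linear in the number of queries.

We show that every pure differentially private online mechanism driven by biased coins or discrete Laplace noise can be implemented with a fixed, polylogarithmic overhead per random draw, when its answers are short. The implementation uses inexact floating-point probabilities, needs no knowledge of the privacy proof, and is purely private. It must budget for the work that the mechanism does on rare outcomes, and we prove that this is unavoidable. We give a variant of sparse vector with polylogarithmic expected memory for which every private implementation needs nearly linear worst-case memory. We also give a mechanism with polylogarithmic expected time whose timing channel cannot be closed in less than nearly linear time. Both lower bounds are unconditional and hold even for approximate privacy with negligible $\delta$.

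## 1 Introduction

A privacy proof may use unbounded noise and arbitrarily small probabilities. A deployed mechanism has a fixed amount of memory, and it should answer each query after a fixed delay. Aborting the runs that exceed these limits barely affects accuracy, but it can destroy pure privacy.

Ilvento [11] solved the finite-precision part of this problem for sparse vector, using exact base-2 arithmetic and a specially clamped threshold. That paper proposes a recipe for other mechanisms, in which the designer must find a suitable clamping. It leaves constant running time and inexact arithmetic to future work. In this work we ask when a bounded implementation exists at all. Rare *randomness* turns out to be cheap to supply, while rare *computation* can be impossible to remove. Our contributions are:

1. **A general implementation (Theorem 3.4, Corollary 4.1).** Suppose an $\varepsilon$-DP mechanism answers $n$ adaptive queries, tossing $k$ coins of arbitrary real bias and releasing $a$ bits per query. For any $\eta\in(0,1)$ it has an $(\varepsilon+2\eta)$-DP implementation within total variation distance $\eta$. The implementation uses a fixed number $O(k(a+\log(nk/\eta)))$ of fair bits per query, $O(\log nk)$ extra bits of state, and no preprocessing. The earlier general method [1] needs order $an$ random bits per draw.

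2. **Unbounded noise cannot always be clamped (Theorem 5.2, Corollary 5.3).** A variant of sparse vector, with the usual alignment proof, uses $O(\log^2 n+\log(1/\delta))$ bits with probability $1-\delta$ for every $\delta$. Any purely private algorithm for its task needs $\Omega(n)$ bits. With other parameters, on streams of length $N$, the gap is $O(\log^2N)$ expected bits against $\Omega(N/\log^2N)$ worst-case bits, even with negligible $\delta$.

3. **Timing channels cannot always be closed cheaply (Theorem 6.3).** A pure DP mechanism on $N\operatorname{polylog}N$ rows runs in expected time $\operatorname{polylog}N$. Any algorithm for its task that stays private when its running time is observed needs expected time $N^{1-o(1)}$, even with negligible $\delta$.

## 2 Preliminaries

### Differential privacy

Databases are adjacent if they differ in one row. An online mechanism interacts with an analyst for $n$ rounds. In round $t$ it receives a query, which may depend on earlier answers, and releases $y_t\in\{0,1\}^a$. A mechanism that has halted repeats a special symbol. We may take the analyst to be deterministic by conditioning on its coins. Logarithms are base 2 unless written $\ln$.

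**Definition 2.1** ([8, 9]). A mechanism is **$(\varepsilon,\delta)$-DP** if, for every analyst, all adjacent $D,D'$ and every set $O$ of transcripts,
$$\Pr_D[O]\le e^{\varepsilon}\Pr_{D'}[O]+\delta .$$
When $\delta=0$ it is **$\varepsilon$-DP**, or purely private. It is **timing-private** if the same holds with the running time included in the transcript [2, 19].

Mironov [18] showed that naive floating-point noise breaks this guarantee. The closest general repair to ours is that of Balcer and Vadhan [1]. They approximate the mechanism to within total variation much smaller than the inverse size of its range, and then mix in a uniform output. Related mixing arguments appear in [4, 16]. An online mechanism has $2^{an}$ transcripts, so this method must generate even the first noise value to accuracy $2^{-an}$. Kerschbaum, Lee and Wu [14] removed a similar overhead for the particular case of sparse histograms.

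Ben Dov, David, Naor and Tzalik [2] approximate any pure DP mechanism by a timing-private one, without preserving efficiency. Their lower bound for timing-oblivious sampling concerns reproducing an output distribution exactly. Ratliff and Vadhan [19] give an efficient conversion when a timing-private implementation for bounded input sizes is already available.

Known lower bounds on memory [7, 10] and sublinear time [3] show that privacy itself can be expensive. In our examples pure privacy is cheap in expectation, and the whole cost comes from imposing a hard limit. We know of no earlier unconditional separation of this kind.

### Sparse Vector and Randomness Alignment

Write $\mathsf{Geom}(\sigma)$ for the distribution on $\{0,1,\dots\}$ with mass proportional to $e^{-g/\sigma}$. The difference of two independent copies is discrete Laplace with scale $\sigma$.

Sparse vector compares noisy queries with a single noisy threshold $\rho$ [17]. It is commonly analyzed by a *randomness alignment* [6]. For each transcript, this is an injection from the noise values that produce it on $D$ to those that produce it on $D'$, losing at most a factor $e^\varepsilon$ in probability. The standard alignment sends $\rho$ to $\rho+1$. As [11] emphasizes, it fails once $\rho$ has a largest possible value.

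## 3 Deferred Sampling

Fix positive integers $n,k,a$ and $\eta\in(0,1)$. Choose a power of two $\gamma$ and an integer $b$ with
$$\frac{\eta}{16n}<\gamma\le\frac{\eta}{8n},\qquad 2^b\ge \frac{2^{a+7}\,nk}{\eta^2}. \tag{1}$$
These choices give
$$2n\gamma\le \eta/4,\qquad 4nk\,2^{-b}\le\eta/4,\qquad k\sum_{u\ge1}2^{(a-b)u}\le 2k\,2^{a-b}\le\gamma\eta/4. \tag{2}$$

**Definition 3.1.** A **coin description** of an online mechanism $\mathcal M$ is a program for it that is deterministic apart from at most $k$ coin tosses per round. Each toss has a real probability $p\le 1/2$ of heads, which may depend on the database and the whole history. For each toss the program supplies an estimate $\tilde p$ of one of two kinds:

- a binary floating-point number $\tilde p\ge 2^{-b(n+3)}$ with $b+1$ significant bits and $|\tilde p-p|\le2^{-b}p$;
- an *underflow* $\tilde p=0$, which is allowed only if $p\le 2^{-b(n+2)}$.

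If an underflowed coin comes up heads, the description ends, and $\mathcal M$ may behave arbitrarily from then on.

The condition $p\le1/2$ just names the less likely side heads. The rounding errors may depend on the private data, and each estimate occupies $O(b)$ bits.

**Algorithm 1** Deferred Sampling

***Inputs***: *a coin description of $\mathcal M$, parameters as in (1).* ***Outputs***: *answers $y_1,\dots,y_n$.*

```
 1: live ← true; debt ← 0
 2: for t = 1, ..., n do
 3:     if live and debt = 0 then, with probability γ, live ← false
 4:     if not live then
 5:         output a uniform a-bit string
 6:     else
 7:         run round t of M, using Toss for its coins; output its answer
 8:         if debt > 0 then
 9:             with probability 2^(−b): debt ← debt − 1
10:             otherwise: live ← false

11: function Toss(p̃)
12:     if p̃ = 0 then return tails
13:     d ← least integer ≥ 0 with 2^(bd)·p̃ ≥ 2^(−2b)
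14:     r ← 2^(bd)·p̃
15:     with probability r: debt ← debt + d; return heads
16:     otherwise: return tails
```

**Borrowing probability.** An event of probability $2^{-n}$ cannot be sampled with a few fair bits. Toss therefore samples it far too often and records the excess factor $2^{bd}$ as a debt. The run repays one unit per round, by surviving a test that it passes with probability $2^{-b}$. When the debt is cleared, the run has its correct probability again. This is a delayed form of "Russian roulette" from Monte Carlo simulation [13].

**Hiding runs in debt.** Answers released during repayment have the wrong distribution, and they may depend on the data in any way. Line 3 hides them. Compare a run that takes on debt with one that switches to uniform answers at the same moment. The first loses a factor $2^{-b}$ per round. The second matches any given transcript at a cost of only $2^{-a}$ per round. So the mixing of [1] needs to cover only one period of debt at a time, which is why logarithmic precision suffices.

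### Proof of Privacy

Fix a database, an analyst and a transcript $y$. For the analysis, assign $r=0$ and $d=n+1$ to an underflowed coin. Every coin then satisfies
$$d\ge1\quad\Longrightarrow\quad r<2^{-b}\ \text{ and }\ p\le 2\cdot2^{-b(d+1)}. \tag{3}$$

We also track a debt along runs of $\mathcal M$ itself. Add $d$ at each head, and subtract 1 at the end of each round if the debt is positive. A run is *settled at $\tau$* if its debt is zero after round $\tau$. All runs are settled at $0$, and no run is settled after an underflowed head. For $0\le\tau\le n$ let

- $P_\tau$ be the probability that $\mathcal M$ outputs $y_1,\dots,y_\tau$;
- $C_\tau$ be the probability that it does so and is settled at $\tau$;
- $C'_\tau$ be the probability that Algorithm 1 outputs $y_1,\dots,y_\tau$ and is live and settled at $\tau$.

For a sequence $X=(X_0,\dots,X_n)$, put
$$\Phi(X)=X_n+\gamma\sum_{\tau=0}^{n-1}2^{-a(n-\tau)}X_\tau .$$

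We first compare settled runs.

**Lemma 3.2.** *For every $\tau$, $\;e^{-\eta/2}C_\tau\le C'_\tau\le e^{\eta/4}C_\tau$.*

*Proof.* Fix a sequence of coin outcomes for $\tau$ rounds that produces $y_1,\dots,y_\tau$ and is settled at $\tau$. The number of repayments along it equals the total debt incurred. So the probability that Algorithm 1 follows it and stays live is the product of

- $r2^{-bd}=\tilde p$ for each head,
- $1-r$ for each tail, and
- at most $n$ factors $1-\gamma$.

For a head, $|\tilde p/p-1|\le2^{-b}$. For a tail we have $|r-p|\le2^{-b}$, by Definition 3.1 if $d=0$ and by (3) otherwise. Since $1-p\ge1/2$, each coin contributes a ratio within $\exp(\pm4\cdot2^{-b})$. Also $(1-\gamma)^n\ge e^{-2n\gamma}$. Apply (2) and sum over sequences. □

The next lemma shows that unsettled runs contribute little to *every* transcript, in both mechanisms.

**Lemma 3.3.** *Let $P'(y)$ be the probability that Algorithm 1 outputs $y$. Then*
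$$\Phi(C')\le P'(y)\le(1+\eta/4)\,\Phi(C')\qquad\text{and}\qquad\Phi(C)\le\Phi(P)\le(1+\eta/4)\,\Phi(C).$$

*Proof.* **Part 1: Algorithm 1.** Classify runs by the last $\tau$ at which they are live and settled. The runs with $\tau=n$, together with those stopped by Line 3 in round $\tau+1$, contribute exactly $\Phi(C')$.

Any other run incurs debt in round $\tau+1$. By (3), this has conditional probability at most $k2^{-b}$. If the run executes Line 7 in exactly $u\ge1$ rounds after $\tau$, it must survive $u-1$ repayments, and its last $n-\tau-u$ answers are uniform. These runs therefore contribute at most
$$\sum_{\tau<n}C'_\tau\sum_{u\ge1}k\,2^{-bu}\,2^{-a(n-\tau-u)}\le\frac{\gamma\eta}{4}\sum_{\tau<n}2^{-a(n-\tau)}C'_\tau\le\frac\eta4\,\Phi(C'),$$
using (2).

**Part 2: the mechanism $\mathcal M$.** Clearly $C_t\le P_t$. Suppose a run is unsettled at $t$ and was last settled at $\tau=t-u$. It has made $u$ repayments since then and still owes something. So it incurred debt at least $u+1$ in those rounds.

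By (3), the debt $\Delta$ added by one coin satisfies $\mathbb E[2^{b\Delta}\mid\text{past}]\le1+2^{1-b}$. Given any history through round $\tau$, Markov's inequality bounds the probability of incurring debt at least $u+1$ by
$$(1+2^{1-b})^{nk}\,2^{-b(u+1)}\le2^{-bu}.$$
Hence $P_t-C_t\le\sum_{\tau<t}C_\tau2^{-b(t-\tau)}$, and
$$\Phi(P)-\Phi(C)\le\sum_{t\le n}2^{-a(n-t)}(P_t-C_t)\le\sum_{\tau<n}2^{-a(n-\tau)}C_\tau\sum_{u\ge1}2^{(a-b)u}\le\frac\eta4\,\Phi(C).\qquad\square$$

We can now prove the main theorem.

**Theorem 3.4.** *Let $\mathcal M$ be an $\varepsilon$-DP online mechanism with a coin description. Then Algorithm 1 is $(\varepsilon+2\eta)$-DP. For every database and analyst, its transcript is within total variation distance $\eta$ of the transcript of $\mathcal M$.*

*Proof.* Lemmas 3.2 and 3.3 give, for every $y$,
$$e^{-\eta}\,\Phi(P)\le P'(y)\le e^{\eta}\,\Phi(P).$$
Each $P_\tau$ is the probability of an event in the transcript of $\mathcal M$, so it changes by at most a factor $e^\varepsilon$ between adjacent databases. The same holds for $\Phi(P)$, whose coefficients are nonnegative and independent of the data. This proves privacy.

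We also have $P'(y)\ge e^{-\eta}P_n$ for every $y$. So the total variation distance is at most $1-e^{-\eta}\le\eta$. □

**Caveat:** With probability $O(\eta)$ the implementation releases meaningless answers. The cost depends only on $\log(1/\eta)$, so this probability can be made cryptographically small.

## 4 Implementation Details

The number $r$ in Toss is a multiple of $2^{-3b}$, so Line 15 is a single comparison with $3b$ fair bits. Lines 3 and 9 use at most $b$ bits each. A round therefore needs $(3k+2)b$ fair bits. The only new state is one flag and a counter bounded by $nk(n+1)$.

Suppose one round of the coin description, including query evaluation, is computed by a fixed circuit. Then one round of Algorithm 1 is computed by a fixed circuit with $k\cdot\operatorname{poly}(b)$ more gates. We evaluate the whole circuit in every round, live or not, and select the output at the end. The running time is then constant, so the implementation is purely timing-private. Only an upper bound on $n$ is needed.

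Noise with infinite support fits Definition 3.1 as well.

**Corollary 4.1.** *Let $\mathcal M$ be an $\varepsilon$-DP online mechanism whose randomness consists of at most $m$ geometric or discrete Laplace variables per round, with scales at most $\sigma$, where $\sigma\ge1$. For some $b=O(a+\log(nm\sigma/\eta))$, it has an implementation with the guarantees of Theorem 3.4 that uses a fixed number $O(mb^2)$ of fair bits per round. The implementation runs $\mathcal M$ only on noise of magnitude at most $2\sigma b(n+2)$.*

*Proof.* Let $G\sim\mathsf{Geom}(\sigma')$ with $\sigma'\le\sigma$, and let $J=\lceil\log(\sigma b(n+2))\rceil$. The mass function factors over the binary digits of $G$, a fact used for noise generation in [8]. So the digits are independent, and digit $j$ is 1 with probability $1/(1+e^{2^j/\sigma'})$.

Describe $G$ by one coin for each digit $j<J$ and one further coin for the event $G\ge2^J$. That event has probability $e^{-2^J/\sigma'}\le2^{-b(n+2)}$, so its coin may underflow. This is a coin description with $k=2m(J+1)$. Condition (1) holds for some $b$ of the stated order, with $J=O(b)$. □

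The corollary covers discrete sparse vector, sparse vector with bounded gaps, and every other discrete variant with bounded answers. No clamping of the threshold has to be designed, and $\varepsilon$ need not have a special form. For fixed public scales, the estimates $\tilde p$ are constants.

## 5 Randomness Alignment and Finite Memory

Corollary 4.1 asks the machine to accommodate noise of magnitude roughly $n/\varepsilon$, although typical noise has magnitude $O(\log n/\varepsilon)$. This is harmless when noise is only stored and compared. It is expensive when the mechanism does more work on larger noise. One might hope that an alignment proof always allows a clamping that avoids this cost, as in [11]. We show that for some aligned mechanisms no redesign of any kind avoids it.

**Sparse vector with a cache.** Fix integers $1\le m_1\le\dots\le m_h$ and define
$$s(w)=2^{|\{j\,:\,m_j\le w\}|}.$$
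The $m_j$ let us choose the growth rate of $s$ freely. The database has $m_h$ rows, each with one bit for every $(t,j)\in[n]\times[h]$. Let $c_{t,j}$ count the rows whose bit $(t,j)$ is set. In round $t$ the mechanism reads the following once, in order:

1. the counts $c_{t,1},\dots,c_{t,h}$;
2. a public table of labels $Y_t:\{0,1\}^h\to\{0,1\}$;
3. a public guess $g_t\in\{0,1\}^h$.

It then answers. The error of a guess $g$ is
$$e_t(g)=\max_j|c_{t,j}-m_jg_j|,$$
which has sensitivity 1. An algorithm is *accurate* if, whenever every guess has error zero, it outputs $Y_1(g_1),\dots,Y_n(g_n)$ with probability at least $1/2$. Privacy is required on all inputs.

**Algorithm 2** Sparse Vector with a Cache

***Inputs***: *the stream above, a privacy parameter $\varepsilon\le1$.* ***Outputs***: *a stream of labels, possibly ending in $\top$.*

```
1: ρ ← ⌈(4/ε)·ln(100n)⌉ + Geom(2/ε)
2: for t = 1, ..., n do
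3:     clear the cache; read and store the counts
4:     read Y_t, caching Y_t(g) for each g with e_t(g) ≤ ρ
5:     read g_t; draw ν_t from Geom(4/ε)
6:     if e_t(g_t) + ν_t > ρ then output ⊤ and halt
7:     else output the cached label Y_t(g_t)
```

**Lemma 5.1.** *Algorithm 2 is $\varepsilon$-DP. It outputs all labels with probability at least $0.99$ when every guess has error zero. It uses $s(2\rho)+O(h\log(2m_h)+\log(n\rho))$ bits of memory.*

*Proof.* Since $\nu_t\ge0$, Line 7 is reached only when the label is in the cache. The labels and guesses are public, so the transcript is determined by the halting time.

Align $\rho$ with $\rho+1$. If the run halts in round $t$, also align $\nu_t$ with $\nu_t+2$. On an adjacent database this injection preserves the result of every comparison in Line 6. It costs a factor at most $e^{\varepsilon/2}e^{2\varepsilon/4}=e^\varepsilon$.

With exact guesses, each round halts with probability at most $1/(100n)$.

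If $m_j>2\rho$, at most one value of $g_j$ is compatible with $e_t(g)\le\rho$. So the cache holds at most $s(2\rho)$ labels, and their positions are determined by $\rho$ and the counts. The variable $\nu_t$ can be generated by repeated trials and capped at $\rho+1$. □

If $e^{-\varepsilon/4}$ is a dyadic rational, Algorithm 2 runs exactly on fair bits. The lower bound below allows arbitrary real transition probabilities and unlimited computation.

**Theorem 5.2.** *Let $\varepsilon'>0$ and $\delta\ge0$, and suppose*
$$w=\frac{\min\{n/4,\ \ln(\varepsilon'/\delta)\}-2}{\varepsilon'}\ \ge0,$$
*where $\ln(\varepsilon'/0)=\infty$. Every accurate $(\varepsilon',\delta)$-DP algorithm uses more than $s(w)/6$ bits of memory in the worst case.*

*Proof.* We combine group privacy, as in packing arguments [12], with the one-way communication bound for indexing [15]. Suppose the algorithm always uses $S\le s(w)/6$ bits.

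Choose the tables uniformly and independently. Choose each $g_t$ independently and uniformly among the $s(w)$ strings supported on $\{j:m_j\le w\}$. Let $E$ be the event that all $n$ labels are output correctly. Let $D_0$ be the all-zero database.

**Privacy makes $E$ likely on $D_0$.** Fix the tables and guesses. Let $D_g$ have bit $(t,j)$ of row $i$ set exactly when $i\le m_jg_{t,j}$. All guesses have error zero on $D_g$, so $\Pr_{D_g}[E]\ge1/2$. The databases $D_g$ and $D_0$ differ in at most $w$ rows. Iterating Definition 2.1 gives
$$\Pr_{D_g}[E]\le e^{\varepsilon'w}\left(\Pr_{D_0}[E]+\delta/\varepsilon'\right).$$
Since $e^{-\varepsilon'w}=e^2\max\{e^{-n/4},\delta/\varepsilon'\}$, we obtain
$$\Pr_{D_0}[E]\ge(e^2/2-1)\,e^{-n/4}>(3/4)^n .$$

**Small memory makes $E$ unlikely on $D_0$.** On $D_0$ all counts are zero. Condition on everything before round $t$, and let $Z$ be the memory state after $Y_t$ is read. The guess $g_t$ is independent of $(Y_t,Z)$. Suppose the answer is correct with probability at least $3/4$. Independence of the labels, Fano's inequality and concavity of the binary entropy $H$ give
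$$S\ge I(Y_t;Z)\ge\sum_g I(Y_t(g);Z)\ge s(w)\,(1-H(1/4))>s(w)/6,$$
where the sum is over the possible guesses. This is impossible. So each round is correct with conditional probability below $3/4$, and the average of $\Pr_{D_0}[E]$ is at most $(3/4)^n$. This contradicts the first part. □

Thus, whatever the growth rate of $s$, a purely $\varepsilon$-DP implementation must pay for the memory that Algorithm 2 uses at threshold $\Omega(n/\varepsilon)$. Corollary 4.1 shows that paying for threshold $O(n\log(n/\varepsilon)/\varepsilon)$ suffices, for $\eta$ a small constant multiple of $\varepsilon$.

**Corollary 5.3.** *Fix constants $\varepsilon\in(0,1]$ and $\varepsilon'>0$.*

1. *There is an instance of Algorithm 2 that, for every $\delta>0$, uses $O(\log^2n+\log(1/\delta))$ bits with probability $1-\delta$. Every accurate $(\varepsilon',\delta)$-DP algorithm needs $\Omega(\min\{n,\log(1/\delta)\})$ bits once this minimum is large. In particular, pure privacy needs $\Omega(n)$ bits.*
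2. *There is an instance with stream length $N$ and expected memory $O(\log^2N)$. For some constant $C$, every accurate $(\varepsilon',N^{-C})$-DP algorithm needs $\Omega(N/\log^2N)$ bits.*

*Proof.* For (1), take $h=\lceil\log n\rceil$ and $m_j=2^j$. Then $\min\{w/2,n\}\le s(w)\le w$ for $w\ge1$. Apply Lemma 5.1 and Theorem 5.2.

For (2), take $m_j=\lceil6/\varepsilon\rceil j$ and $n=h^2$, so that $N=\Theta(h^22^h)$. Then $s(2\rho)\le2^{\varepsilon\rho/3}\le e^{\varepsilon\rho/4}$, and $\mathbb E\,e^{\varepsilon\rho/4}=O(n)$. For large $C$ and $h$ we have $w\ge m_h$ in Theorem 5.2, so $s(w)=2^h$. □

## 6 Timing channels that cannot be closed

We now consider algorithms with random access to the database, where reading a row takes at least one step. The cache example says nothing here, since a label can simply be looked up. We need a mechanism whose rare, slow runs supply probability mass that no fast run can supply. Notation in this section is independent of the previous ones.

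**The task.** Fix $\varepsilon\in(0,1]$ and let $N$ be a large power of two. Let $p$ be the largest power of two that is at most $\varepsilon/16$, and let $k$ be the power of two in $[2\log N,4\log N)$. Set
$$\mu=k/p,\qquad K=2^{\lceil\sqrt{\log N}\rceil},\qquad L=K\mu,\qquad B=N/L,\qquad M=k\mu/p^2 .$$
Let $\Sigma=\{0,1\}^{\log K}$. Let $\mathcal G$ be the set of polynomials of degree less than $k$ over the field with $2N$ elements. Truncating their values makes $\mathcal G$ a $k$-wise independent family of maps $[2N]\to\Sigma$.

The database has $M$ blocks. Each block has $N$ *table rows* $(h_i,z_i)\in[B]\times\Sigma$ and one *key row* $x\in\Sigma$. All rows are private. Row $i$ lies in *bucket* $h_i$. A database is *balanced* if every bucket of every block has exactly $L$ table rows.

An output consists of one triple $(G,c,y)\in\mathcal G\times[B]\times\Sigma$ per block. The *color* of row $i$ is $G(i)\oplus z_i$, and its *vote* is $y\oplus G(i)\oplus z_i$. The block's *score* is the number of table rows in bucket $c$ whose vote equals the key. An output *succeeds* if the scores sum to at least $M(\mu+p/4)$. On a balanced database, a random triple scores $\mu$ on average.

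**Algorithm 3** Biased Bucket (run independently on each block)

***Inputs***: *one block, extended by fixed dummy rows $N+1,\dots,2N$ with $z_i=0$, placed $L$ to a bucket.* ***Outputs***: *a triple $(G,c,y)$.*

```
1: draw i uniformly from [2N]; c ← h_i
2: with probability p:                                  (signal)
3:     draw G uniformly; y ← x ⊕ G(i) ⊕ z_i
4: with probability 2^(−k):                             (slow)
5:     read the whole block
6:     draw a uniform k-subset of bucket c (dummies included) and a uniform v
7:     draw G uniformly subject to these k rows having color v
8:     draw y uniformly
9: with the remaining probability: draw G and y uniformly
```

Line 7 is done by interpolation. The signal branch is revealing only when $G$ happens to give one color to unusually many rows of bucket $c$. A fast run sees only one row of the bucket and cannot tell when this happens. The slow branch produces such colorings on purpose, without using the key.

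**Lemma 6.1.** *Algorithm 3 is $\varepsilon$-DP and runs in expected time $\operatorname{polylog}N$ on every database. It succeeds with probability $1-o(1)$ on every balanced database.*

*Proof.* The slow branch takes expected time $N\operatorname{polylog}N$ and has probability at most $N^{-2}$. Since $M=O(\log^3N)$, the time bound follows.

A row affects only its own block. Fix $(G,c,y)$. Let $\ell\ge L$ be the size of bucket $c$ and let $n_v$ be its number of rows of color $v$, both counting dummies. Put
$$u_v=\frac{Kn_v}{\ell},\qquad A_v=K^k\binom{n_v}{k}\Big/\binom{\ell}{k},\qquad W=1-p-2^{-k}+\frac{2^{-k}}{K}\sum_vA_v .$$
Summing over the three branches,
$$\Pr[(G,c,y)]=\frac{\ell}{2NK|\mathcal G|}\,\bigl(W+p\,u_{y\oplus x}\bigr). \tag{4}$$

We claim that $u_v\le16W$ for every $v$. If $u_v\le8$, this holds because $W\ge1/2$. Otherwise $n_v>8\mu\ge2k$, so
$$A_v\ge\left(\frac{K(n_v-k)}{\ell}\right)^k\ge(u_v/2)^k\ge u_v4^k/8 .$$
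In this case $W\ge u_v2^k/(8K)\ge u_v$, which proves the claim.

Since $W$ does not depend on the key, changing the key changes (4) by a factor at most $1+16p\le e^\varepsilon$. The calculations for a change of table row and for the success probability appear in the Appendix. □

For the lower bound, draw a random balanced database. The bucket assignments are uniform among balanced ones, the $z_i$ and the keys are uniform, and all of these are independent. Let $\Lambda$ be the largest number of distinct table rows that an algorithm reads from any one bucket. The next lemma is also proved in the Appendix.

**Lemma 6.2.** *For every constant $Q\ge2$ there is $T=N2^{-O(\sqrt{\log N})}$ with the following property. For any fixed keys, every algorithm that reads at most $T$ rows has $\mathbb E\,Q^{\Lambda}\le K$.*

**Theorem 6.3.** *For all constants $\varepsilon'>0$ and $\beta\in(0,1)$ there is a constant $C$ such that the following holds for large $N$. Suppose an algorithm is $(\varepsilon',N^{-C})$-timing-private and succeeds with probability at least $\beta$ on every balanced database. Then its expected running time on some balanced database is at least $N2^{-C\sqrt{\log N}}$.*

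The theorem also covers every $(\varepsilon',N^{-C})$-DP algorithm with a worst-case time bound, since such an algorithm can be padded to constant time.

*Proof.* Let $R=192e^{\varepsilon'}/(p\beta)$, $\theta=R/K$ and $Q=(1+R)^2$. Take $T$ from Lemma 6.2, and write $\delta=N^{-C}$.

Suppose the expected time is at most $\beta T/2$ on all balanced databases. Stop the algorithm after $T$ steps, and replace a missing or malformed output with a fixed one. This is a post-processing of the output and the running time. The stopped algorithm is therefore $(\varepsilon',\delta)$-DP, reads at most $T$ rows, and succeeds with probability at least $\beta/2$. We show that on the random database it succeeds with probability at most $\beta/4+o(1)$.

Let $V$ consist of the algorithm's coins, all keys, all bucket assignments, and the $z_i$ of the rows it reads. Then $V$ determines the output and $\Lambda$. Given $V$, the votes of unread rows are independent and uniform.

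**Part 1: a test for lopsided buckets.** Fix a block, with output $(G,c,y)$. For $v\in\Sigma$, let $F_v$ be the number of read rows in bucket $c$ that vote $v$. Note that $\sum_vF_v\le\Lambda$. Define
$$\varphi_v=\prod_{i\le N:\ h_i=c}\bigl(1-\theta+R\cdot\mathbf 1[\text{row } i\text{ votes }v]\bigr).$$
This is a nonnegative function of the table rows and the output.

Given $V$, the factor of an unread row has mean 1 and second moment at most $1+R^2/K$. The factor of a read row is $1-\theta$ if the row does not vote $v$. Otherwise it lies between $(1-\theta)(1+R)$ and $1+R$. Let $\mathcal E$ be the event $\theta\Lambda\le1/2$. Then
$$\mathbb E[\varphi_v\mid V]\ge(1-\theta)^\Lambda(1+R)^{F_v}\ge\tfrac R2\,F_v\,\mathbf 1_{\mathcal E}, \tag{5}$$
$$\frac1K\sum_v\mathbb E[\varphi_v\mid V]\le\frac1K\sum_v(1+R)^{F_v}\le1+\frac{(1+R)^\Lambda}{K}, \tag{6}$$
$$\mathbb E[\varphi_v^2\mid V]\le Q^\Lambda\,(1+R^2/K)^L\le Q^\Lambda e^{R^2\mu}. \tag{7}$$
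In (6) we used $\sum_v\bigl((1+R)^{F_v}-1\bigr)\le(1+R)^{\sum_vF_v}-1$.

**Part 2: applying privacy.** Suppose distributions $P,P_0$ satisfy the inequality of Definition 2.1 with parameters $(\varepsilon',\delta)$. The measure $(P-e^{\varepsilon'}P_0)_+$ has mass at most $\delta$ and is dominated by $P$. By Cauchy–Schwarz, every $\varphi\ge0$ satisfies
$$\mathbb E_P\varphi\le e^{\varepsilon'}\mathbb E_{P_0}\varphi+\sqrt{\delta\,\mathbb E_P\varphi^2}.$$

Write $\mathbb E_v$ for expectation with this block's key set to $v$. Fix all other rows and apply the inequality to the keys $v$ and $0$. Then average over the other rows, using concavity of the square root. By (7) and Lemma 6.2,
$$\mathbb E_v\varphi_v\le e^{\varepsilon'}\mathbb E_0\varphi_v+\sqrt{\delta Ke^{R^2\mu}}\le e^{\varepsilon'}\mathbb E_0\varphi_v+1 .$$
The last step holds for large $C$ because $\mu=O(\log N)$.

Now average over $v$. Use (5) on the left, and (6) with Lemma 6.2 on the right. For the uniformly random key $x$, this gives
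$$\tfrac R2\,\mathbb E[F_x\mathbf 1_{\mathcal E}]\le2e^{\varepsilon'}+1,\qquad\text{so}\qquad\mathbb E[F_x\mathbf 1_{\mathcal E}]\le\frac{6e^{\varepsilon'}}R=\frac{p\beta}{32}.$$

**Part 3: the total score.** Success requires at least one of three events.

- $\mathcal E$ fails. By Lemma 6.2 and Markov's inequality, this has probability at most $KQ^{-K/(2R)}=o(1)$.
- $\mathcal E$ holds and read rows contribute at least $Mp/8$ to the total score. By Part 2 and Markov's inequality, this has probability at most $\beta/4$.
- Unread rows contribute at least $M\mu+Mp/8$. Given $V$, their contribution is binomial with mean and variance at most $M\mu$. By Chebyshev's inequality, this has probability at most $64\mu/(Mp^2)=64/k=o(1)$.

The success probability is at most $\beta/4+o(1)$, a contradiction. Enlarging $C$ so that $N2^{-C\sqrt{\log N}}\le\beta T/2$ completes the proof. □

## 7 Discussion

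**How exact must the arithmetic be?** Ilvento [11] asks about versions of sparse vector built on inexact arithmetic. Theorem 3.4 shows that a logarithmic number of significant bits suffices for pure privacy, even when the rounding depends on the data. The error must be small *relative* to each probability, and the exponent must be wide enough that underflow occurs only below $2^{-b(n+2)}$.

**Deadlines are enough to cause the problem.** The same paper observes that a well-meaning analyst who cancels a slow computation creates a timing channel. The proof of Theorem 6.3 uses no more than this. Its lower bound applies as soon as an observer learns whether one public deadline was met.

**What remains open.** Theorem 3.4 does not cover mechanisms that keep continuous noise in their state, including those whose proofs assume that ties never occur. Such a mechanism must first be given a private discrete form. The tasks in Sections 5 and 6 were designed for the separations, and we do not know whether a standard statistical task has a similar gap. Theorem 6.3 concerns sublinear time, so it says nothing about mechanisms that already read their whole input.

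## 8 Summary

We have given a single procedure that implements any pure DP online mechanism with a coin description, using a fixed number of fair bits per query. It removes the need for exact arithmetic, for a clamping designed by hand, and for a separate privacy proof of the implementation. Its one requirement is that the machine can afford the mechanism's own computation on rare outcomes. Our lower bounds show that this requirement cannot be dropped, for memory or for time. A private mechanism can be exponentially cheaper in expectation than every private implementation that respects a hard limit.

## A Additional Proofs

### Completing the proof of Lemma 6.1

The signal branch of Algorithm 3 is modeled on statistically hiding commitments built from compressing hash functions [5]. Its bucket size is chosen so that a small bias toward the key survives. We check that one table row has little influence and that this bias suffices for the task.

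**Changing a table row.** Fix $(G,c,y)$ and use primes for the adjacent database. Then $|\ell-\ell'|\le1$ and $|n_v-n'_v|\le1$, and both $\ell$ and $\ell'$ are at least $K\mu$. Hence
$$\ell\le(1+p)\ell',\qquad u_v\le(1+p)u'_v+1/\mu .$$

If $n_v\le\mu$, then $A_v\le u_v^k\le1$. If $n_v>\mu=k/p$, then
$$\frac{A_v}{A'_v}\le\frac{n_v}{n_v-k}\cdot\frac{\ell+1}{\ell+1-k}\le(1-p)^{-2}\le1+3p .$$
In both cases $A_v\le(1+3p)A'_v+1$.

Write $X=W+p\,u_{y\oplus x}$. Since $X'\ge1/2$, and $2^{-k}\le p$ for large $N$,
$$X\le(1+3p)X'+p/\mu+2^{-k}\le(1+7p)X'.$$
So (4) changes by a factor at most $(1+p)(1+7p)\le e^{8p}\le e^\varepsilon$.

**Success probability.** Let the database be balanced. With probability $1-o(1)$ no block takes the slow branch. Condition on this event, under which the blocks remain independent.

Within a block, condition also on the branch and on the sampled row $i$. If the branch is the signal branch and $i$ is a table row, then $i$ votes for the key. This case has probability at least $p/2$. In every case, each remaining table row of the bucket votes for the key with probability $1/K$. These events are pairwise independent because $\mathcal G$ is 3-wise independent.

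The block's score therefore has mean at least $\mu+\frac p2(1-1/K)\ge\mu+3p/8$ and variance at most $\mu+1$. By Chebyshev's inequality, the total falls below $M(\mu+p/4)$ with probability at most
$$\frac{64(\mu+1)}{Mp^2}\le\frac{128}k=o(1).\qquad\square$$

### Proof of Lemma 6.2

Let
$$j_0=\left\lfloor\frac{\log K}{2\log Q}\right\rfloor=\Theta\bigl(\sqrt{\log N}\bigr),\qquad T=\left\lfloor\frac{B}{4Q\,(MB)^{1/j_0}}\right\rfloor=N2^{-O(\sqrt{\log N})}.$$
Given everything read so far, a newly read row lies in a specified bucket with probability at most $L/(N-T)\le2/B$. Take a union bound over the $MB$ buckets and over all sets of $j$ reads. For $j\ge j_0$ it gives
$$\Pr[\Lambda\ge j]\le MB\,(2T/B)^j\le(2Q)^{-j}.$$
Therefore
$$\mathbb E\,Q^\Lambda\le Q^{j_0}+\sum_{j>j_0}2^{-j}\le\sqrt K+1\le K.\qquad\square$$
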